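# MARKOV CHAINS WITH BOUNDED HITTING TIMES ARE EVENTUALLY CLOSE TO RANDOM WALKS ON A CYCLE

Claude

*Autonomous unpublished manuscript*

Consider a Markov chain on a standard Borel space which has an invariant probability measure and, from every starting point, reaches every set of measure at least $1/2$ in expected time at most $H$, where $H\ge2$. No reversibility, aperiodicity or minorization is assumed. We show that the chain observed every $t$ steps is equivalent to a random walk on a finite cyclic group, up to a total variation error of order $(H\log H/t)^{1/3}$ in its transition probabilities. The error is uniform in the starting point and in time, and the constant is absolute. The scale $H\log H$ is optimal, even if arbitrary finite abelian groups are allowed. For a fixed accuracy, from a time of order $H\log^4H$ onward, the same conclusion holds for the unsampled chain. Under drift and minorization conditions we obtain a version with a finite time horizon. The proof replaces regeneration by an entropy estimate, which supplies an approximate atom and an approximate period.

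**1. Introduction.** Let $P$ be the transition kernel of a Markov chain $\{X_n\}$ on a standard Borel space $S$, and let $\pi$ be an invariant probability measure. Many estimates of the speed of convergence to $\pi$ start from a bound on hitting times. For finite lazy reversible chains this loses nothing, since the mixing time is comparable to the hitting time of large sets [1, 15, 17]. Without reversibility the two times can be far apart.

Baxendale ([3], Section 3.1) identified one cause. He considered the renewal process whose increments have generating function $\beta z+(1-\beta)z^k$. Its hitting times are of order $k$, but it needs time of order $k^3$ to converge. The associated chain travels around a circle and occasionally pauses, and the slow variable is its phase (see also [11], Section 1.6). The example explains the cubic loss in Baxendale's quantitative form of Kendall's theorem, a loss which disappears for reversible chains. It leaves open what other mechanisms can delay convergence long after the hitting time.

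We prove that a perturbed rotation is the only one. Write $\|\xi\|=\sup_{|f|\le1}|\xi(f)|$ for a signed measure $\xi$. Our standing assumption is the following.

(A) *Bounded hitting times.* There is an integer $H\ge2$ such that
$$\Big\|\sum_{k=0}^{n-1}\big(P^k(x,\cdot)-\pi\big)\Big\|\le H\qquad\text{for all }x\in S\text{ and }n\ge1.$$

To explain the name, let $\tau_A=\inf\{n\ge1:X_n\in A\}$ and
$$t_{\rm hit}=\sup\{\mathbf E^x\tau_A:x\in S,\ \pi(A)\ge1/2\}.$$
If $t_{\rm hit}<\infty$, then (A) holds with $H=\lceil4t_{\rm hit}\rceil$. Conversely, (A) implies $t_{\rm hit}\le8H$. Equivalences of this kind are known [15, 17], and a short proof is in the Appendix. Every finite irreducible chain satisfies (A) for some $H$.

Next we say what it means for a chain to be close to a random walk. Let $u$ be the uniform law on $\mathbb Z_N$. For a probability measure $\gamma$ on $\mathbb Z_N$, put $W_\gamma(k,l)=\gamma(l-k)$. Let $\Theta$ be a Markov kernel from $S$ to $\mathbb Z_N$, and let $Q$ be a Markov kernel from $\mathbb Z_N$ to $S$. Thus $\Theta$ reads the phase of a state, and $Q$ produces a state with a given phase. We say that $(\Theta,Q)$ *identifies $P^n$ with $\gamma$ up to error $\delta$* if the following conditions hold.

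(M1) $\|P^n(x,\cdot)-\Theta W_\gamma Q(x,\cdot)\|\le\delta$ for every $x\in S$.

(M2) $\int Q(k,dx)\,\|P^n(x,\cdot)-W_\gamma Q(k,\cdot)\|\le\delta$ for every $k\in\mathbb Z_N$.

(M3) $\|W_\gamma Q\Theta(k,\cdot)-W_\gamma(k,\cdot)\|\le\delta$ for every $k\in\mathbb Z_N$.

(M4) $\|uQ-\pi\|\le\delta$ and $\pi\Theta=u$.

Condition (M1) factors the chain through the walk. Condition (M2) says that the future of a state depends only on its phase. Condition (M3) recovers the law of the walk from that of the chain, so the walk carries no extra information.

THEOREM 1.1. *There is an absolute constant $C$ with the following property. Assume* (A), *let $t\ge H\log H$ be an integer and put*
$$\varepsilon=\Big(\frac{H\log H}{t}\Big)^{1/3}.$$
*Then there exist $N\le4H/\varepsilon$, a probability measure $\mu$ on $\mathbb Z_N$ and kernels $(\Theta,Q)$ which identify $P^{jt}$ with $\mu^{*j}$ up to error $C\varepsilon$, simultaneously for all $j\ge1$.*

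The error does not grow with $j$, and neither the error nor the bound on $N$ depends on the size of $S$. At the cost of further logarithms we can dispense with the sampling. The walk then moves forward by one unit at almost every step, as in Baxendale's example.

THEOREM 1.2. *There is an absolute constant $C$ with the following property. Assume* (A) *and let $t\ge3$ be an integer for which*
$$\varepsilon=\Big(\frac{H\log^4t}{t}\Big)^{1/6}\le1.$$
*Then there exist $N\le4H\varepsilon^{-4}\log^3t$, a probability measure $\mu$ on $\mathbb Z_N$ with $\mu(1)\ge1-2\varepsilon^2/H$, and kernels $(\Theta,Q)$ which identify $P^n$ with $\mu^{*n}$ up to error $C\varepsilon$, simultaneously for all $n\ge t$.*

Conditions (M1)–(M4) make sense on any finite abelian group. This extra freedom does not lower the threshold in Theorem 1.1.

THEOREM 1.3. *There are absolute constants $c,\delta>0$, and finite irreducible chains satisfying* (A) *with arbitrarily large $H$, for which the following holds. If $1\le t\le cH\log H$, then on no finite abelian group do there exist a probability measure $\mu$ and kernels $(\Theta,Q)$ which identify $P^{jt}$ with $\mu^{*j}$ up to error $\delta$ for all $j\ge1$.*

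Theorems 1.1 and 1.2 are proved in Sections 4 and 5, and Theorem 1.3 in Section 8.2. In Section 6 we deduce that the distance to equilibrium and the joint laws of the chain are approximately those of the model, and we treat chains satisfying drift and minorization conditions. Section 7 compares the results with earlier work.

The theorems are informative when the mixing time is much larger than the relevant threshold; once the chain has mixed, the trivial group will do. We do not evaluate $C$. We make no claim of optimality for the exponents $1/3$ and $1/6$, or for the fourth power of the logarithm.

We finish the introduction with an outline of the method. For a chain with an atom $o$, the first-entrance decomposition writes $P^n(x,\cdot)$, apart from a small remainder, as a mixture of time shifts of $P^n(o,\cdot)$. Under (A), exact regeneration may take far longer than $H$. However, most of $P^n(x,\cdot)$ soon has density at most $2H$, so only about $\log H$ units of entropy remain to be produced. It follows that a short stretch of the path reveals little about the distant future or past. As a result, a suitable point $o$ behaves approximately like an atom; see (16).

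Comparing two time windows then gives an integer $N$ for which $P^{n+N}(o,\cdot)$ is close to $P^n(o,\cdot)$ at large times. This closes the time axis into a cycle. Finally, the defect in the convolution semigroup property is a covariance, whose two factors are separately square summable. For this reason the errors do not accumulate.

**2. An entropy estimate.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Unless a starting point is indicated, $\{X_n:n\in\mathbb Z\}$ is the stationary chain. Fix a Markov kernel $P^*$ with $\pi(dx)P(x,dy)=\pi(dy)P^*(y,dx)$.

LEMMA 2.1. *For all $x$ and $n\ge0$, the measure $(P^n(x,\cdot)-2H\pi)^+$ has mass at most $2^{-\lfloor n/H\rfloor}$.*

PROOF. Let $\xi$ be a positive measure of mass $a$, and let $\bar\xi=H^{-1}\sum_{k<H}\xi P^k$. By (A), the measure $(\bar\xi-a\pi)^+$ has mass at most $a/2$. Let $f$ be the density of $\bar\xi\wedge a\pi$ with respect to $\bar\xi$. Then $f\cdot\xi P^k\le Ha\pi$ for $k<H$. Hence
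$$\xi P^H=\frac1H\sum_{k<H}(f\cdot\xi P^k)P^{H-k}+\frac1H\sum_{k<H}\big((1-f)\cdot\xi P^k\big)P^{H-k}\le Ha\pi+\xi',$$
where $\xi'$ has mass at most $a/2$. Start from $\xi=\delta_x$, iterate $\lfloor n/H\rfloor$ times, and use $\pi P=\pi$. $\square$

PROPOSITION 2.1. *For every $k\ge1$,*
$$\sum_{n\ge0}\mathbf E\|P^n(X_k,\cdot)-P^{n+k}(X_0,\cdot)\|^2\le12k\log(2eH)+12H.\tag{1}$$
*The same bound holds for the stationary chain with kernel $P^*$.*

PROOF. Let $q_n(x,\cdot)$ be a jointly measurable density of $P^n(x,\cdot)\wedge2H\pi$ with respect to $\pi$. Put $r_n(x)=1-\int q_n(x,z)\pi(dz)$. Lemma 2.1 gives $\sum_n\pi(r_n)\le2H$.

The function $\varphi(v)=v\log(2eH/v)$ is concave and increasing on $[0,2H]$. By Jensen's inequality,
$$h(n)=\iint\varphi(q_n(x,z))\,\pi(dx)\pi(dz)$$
lies between $0$ and $\log(2eH)$.

Write $q=q_n(X_k,\cdot)$ and $\bar q=\mathbf E(q\mid X_0)$. The measure $\bar q\pi$ is dominated by both $P^{n+k}(X_0,\cdot)$ and $2H\pi$, so $\bar q\le q_{n+k}(X_0,\cdot)$ almost everywhere. Therefore
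$$\begin{aligned}h(n+k)-h(n)&\ge\mathbf E\int[\varphi(\bar q)-\varphi(q)]\,d\pi=\mathbf E\int\Big[q\log\frac q{\bar q}-q+\bar q\Big]d\pi\\&\ge\mathbf E\int(\sqrt q-\sqrt{\bar q})^2\,d\pi\ge\frac14\,\mathbf E\Big(\int|q-\bar q|\,d\pi\Big)^2.\end{aligned}$$
The norm in (1) is at most $\int|q-\bar q|\,d\pi+r_n(X_k)+P^kr_n(X_0)$. Its second moment is thus at most $12[h(n+k)-h(n)]+6\pi(r_n)$. Summation gives (1).

The argument used (A) only to bound $\pi(r_n)$. This number is the mass of $(\Gamma_n-2H\,\pi\otimes\pi)^+$, where $\Gamma_n$ is the law of $(X_0,X_n)$. It is unchanged by time reversal. $\square$

Put $P_n=P^n$ and $P_{-n}=(P^*)^n$ for $n\ge0$. On $S\times\mathbb Z$ define
$$\rho\big((x,a),(y,b)\big)=\Big(\sum_{n\in\mathbb Z}\|P_{n-a}(x,\cdot)-P_{n-b}(y,\cdot)\|^2\Big)^{1/2}.$$
This compares the predictions of the entire past and future which follow from $X_a=x$ and from $X_b=y$. It may be infinite. It is symmetric, satisfies the triangle inequality, and is invariant under a common shift of $a$ and $b$.

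COROLLARY 2.1. *Define $w_k(x)\ge0$ by*
$$w_k(x)^2=\mathbf E^x\max_{0\le i\le k}\rho\big((X_0,0),(X_i,i)\big)^2.$$
*Then $\pi(w_k^2)\lesssim k\log H$ for $k\ge H$.*

PROOF. We bound the expected maximum separately for each term of the sum defining $\rho^2$.

For $n\ge k$, the process $\|P^{n-i}(X_i,\cdot)-P^n(X_0,\cdot)\|$, $0\le i\le k$, is a submartingale. By Doob's inequality these terms contribute at most four times the left side of (1).

For $n\le0$, apply the same argument to the reversed chain started at time $k$. This controls $\max_i\|P_{n-i}(X_i,\cdot)-P_{n-k}(X_k,\cdot)\|$, and the required maximum is at most twice as large.

The terms with $0<n<k$ contribute at most $4k$. $\square$

**3. Construction of the cycle.** In this section we fix numbers $\ell\ge\log H$ and $\varepsilon>0$, and positive integers $L$ and $t$, such that
$$H/L\le\varepsilon,\qquad L\ell/t\le2\varepsilon^2.\tag{2}$$
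We take $\varepsilon$ below a sufficiently small absolute constant. In particular, $L\ge4H$ and $t\ge24L$. For measures, $\xi\approx\xi'$ means $\|\xi-\xi'\|\lesssim\varepsilon$.

3.1. *The base point and the period.* Given $o\in S$, write $\nu_n=P_n(o,\cdot)$ and $c_n=(o,-n)$ for $n\in\mathbb Z$.

LEMMA 3.1. *There exist $o\in S$, an integer $N\in[L/2,2L]$ and a measurable integer-valued function $\sigma$ on $S$ with $|\sigma|<2H$, such that*
$$\int\rho\big((x,0),c_k\big)^2\,\nu_k(dx)\lesssim L\ell\qquad(0\le k<2N),\tag{3}$$
$$\int\rho\big((x,0),c_{\sigma(x)}\big)^2\,\pi(dx)\lesssim H\ell,\tag{4}$$
$$\rho(c_0,c_N)^2\lesssim L\ell.\tag{5}$$

PROOF. By Corollary 2.1 we can choose $o$ with
$$w_{2H}(o)^2/H+w_{4L}(o)^2/L\lesssim\ell.$$
Shift invariance then gives the bound in (3) for all $k\le4L$.

Let $A=(2H)^{-1}\sum_{i<2H}P^i$. By (A), for any two probability measures $\xi$ and $\xi'$ the measure $\xi A\wedge\xi'A$ has mass at least $1/2$. Also,
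$$\int A(x,dz)\min_{0\le i<2H}\rho\big((x,0),(z,i)\big)\le w_{2H}(x).$$
Integrating over $A(x,\cdot)\wedge A(o,\cdot)$, we find $z\in S$ and $i,i'\in[0,2H)$ such that
$$\rho\big((x,0),(z,i)\big)+\rho\big((o,0),(z,i')\big)\le2w_{2H}(x)+2w_{2H}(o).$$
The left side is at least $\rho((x,0),c_{i'-i})$. So (4) holds when $\sigma(x)$ is the smallest minimizer of $\rho((x,0),c_\sigma)$ over $|\sigma|<2H$.

Now repeat the argument with $A(o,\cdot)$ and $P^LA(o,\cdot)$. We obtain $z\in S$, $i\in[0,2H)$ and $i'\in[L,L+2H)$ such that
$$\rho\big((o,0),(z,i)\big)+\rho\big((o,0),(z,i')\big)\le4w_{4L}(o).$$
Then $N=i'-i$ lies in $[L/2,2L]$ and satisfies (5). $\square$

3.2. *The phase.* We identify $\mathbb Z_N$ with $\{0,\dots,N-1\}$ and write $[i]$ for the residue of an integer $i$. Sums over $k,k',l,v$ run over this set.

Let $m_0(dx,k)=N^{-1}\nu_k(dx)$, and let $\bar\nu$ be its marginal on $S$. By (A), $\|\bar\nu-\pi\|\le H/N\le2\varepsilon$. Let $f$ be the density of $\bar\nu\wedge\pi$ with respect to $\bar\nu$, and put
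$$m(dx,k)=f(x)\,m_0(dx,k)+\mathbf 1\{k=[\sigma(x)]\}\,(\pi-\bar\nu)^+(dx).$$
The marginal of $m$ on $S$ is $\pi$, so $m(dx,k)=\pi(dx)\phi(x,k)$ for some Markov kernel $\phi$. Since $[\sigma]$ equals $\sigma$ or $\sigma+N$, Lemma 3.1 gives
$$\|m-m_0\|\le H/N,\qquad\int\rho\big((x,0),c_k\big)^2\,dm\lesssim L\ell.\tag{6}$$

For $n\in\mathbb Z$ define
$$e_n(x,k)=\|P_n(x,\cdot)-\nu_{n+k}\|,\qquad p_n=\|\nu_n-\nu_{n+N}\|.$$
Markov kernels are contractions. Hence $e_n$ and $p_n$ are nonincreasing in $n$ for $n\ge0$, and so are $e_{-n}$ and $p_{-n}$ for $n\ge N$. Set
$$\eta_n=\|e_n\|_{L^2(m)}+\|e_{-n}\|_{L^2(m)}+p_n+p_{-n}\qquad(n\ge N).$$
By (5) and (6), both $\sum_{n\in\mathbb Z}p_n^2$ and $\sum_{n\ge N}\eta_n^2$ are $\lesssim L\ell$. Monotonicity, (2) and $t\ge12N$ now give
$$p_n^2\lesssim\frac{L\ell}{n+1}\quad(n\ge0),\qquad\eta_n\lesssim\varepsilon\quad(n\ge t/4),\qquad\sum_{j\ge1}\eta_{jt}^2\lesssim\varepsilon^2.\tag{7}$$

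The kernels in the theorems are obtained by averaging over one period:
$$\Theta(x,\cdot)=\frac1N\sum_v\delta_{-v}*(P^v\phi)(x,\cdot),\qquad Q(l,\cdot)=\frac1N\sum_v\nu_{[l-v]+v}.$$
Note that $Q(l,\cdot)$ is a mixture of $\nu_l$ and $\nu_{l+N}$. Put $\gamma_n=\nu_n\Theta$ for $n\ge0$.

It is convenient to use a frame which rotates at unit speed. For $n\in\mathbb Z$ let
$$G_n=\frac1N\sum_v\delta_{-n-v}*(\nu_{n+v}\phi).$$
Then $\gamma_n=\delta_n*G_n$ for $n\ge0$. Cancellation of common terms gives
$$\|G_{n+1}-G_n\|\le p_n/N\qquad(n\in\mathbb Z),\tag{8}$$
and consequently
$$\|\gamma_{n+k}-\delta_k*\gamma_n\|\le p_n\qquad(n\ge0,\ 0\le k<N).\tag{9}$$

Given the stationary chain, draw $\Phi_n$ from $\phi(X_n,\cdot)$, independently for different $n$. Then $Z_n=(X_n,\Phi_n)$ is a stationary Markov chain with marginal law $m$.

3.3. *Approximation by convolution.*

PROPOSITION 3.1. *For every $n\ge t/3$, the pair $(\Theta,Q)$ identifies $P^n$ with $\gamma_n$ up to an error $\lesssim\varepsilon$. Moreover,*
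$$\gamma_{i+n}\approx\gamma_i*\gamma_n\qquad(i\ge0,\ n\ge t/3).\tag{10}$$

PROOF. We approximate the law of $(\Phi_0,X_n,\Phi_n)$ in two ways, for $n\ge t/4$. First condition on $Z_0=(x,k)$, replace $P^n(x,\cdot)$ by $\nu_{n+k}$, and then replace $m$ by $m_0$. By (6) and (7),
$$\mathbf P(\Phi_0=k,\ X_n\in dy,\ \Phi_n=l)\approx N^{-1}\nu_{n+k}(dy)\,\phi(y,l)\tag{11}$$
as measures in $(k,y,l)$.

Next condition on $Z_n=(y,l)$, replace $P_{-n}(y,\cdot)$ by $\nu_{l-n}$, and again replace $m$ by $m_0$. This approximates the same law by $N^{-1}(\nu_{l-n}\phi)(k)\,\nu_l(dy)$. Hence
$$\frac1N\sum_{k,l}\big\|\phi(\cdot,l)\nu_{n+k}-(\nu_{l-n}\phi)(k)\,\nu_l\big\|\lesssim\varepsilon\qquad(n\ge t/4).\tag{12}$$

From now on let $n\ge t/3$, so that $n-N\ge t/4$. Define
$$\theta(i)=\frac1N\sum_{k'}(\nu_{k'-i}\phi)(k').$$
For fixed $k$ and $l$, the measure $\phi(\cdot,l)\nu_{n+k}-\theta(n+k-l)\nu_l$ is the average over $k'$ of the measures in (12), with $(n,k)$ replaced by $(n+k-k',k')$. The map $(k,k')\mapsto(n+k-k',k')$ is injective. Its first coordinate takes fewer than $2N$ values, all greater than $n-N$. Thus
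$$\frac1N\sum_{k,l}\big\|\phi(\cdot,l)\nu_{n+k}-\theta(n+k-l)\,\nu_l\big\|\lesssim\varepsilon.\tag{13}$$

The coefficients now depend only on the integer $k-l$. We use the approximate period to make them depend only on its residue. Put $\tilde\gamma(i)=\theta(n+[-i])$. For the terms with $k\ge l$ use (13). For those with $k<l$ use (13) at time $n+N$, together with
$$\sum_l\|\phi(\cdot,l)(\nu_{n+k}-\nu_{n+N+k})\|\le p_n.$$
The result is
$$\frac1N\sum_{k,l}\big\|\phi(\cdot,l)\nu_{n+k}-\tilde\gamma(l-k)\,\nu_l\big\|\lesssim\varepsilon.$$
Since $\gamma_n(i)=N^{-1}\sum_k(\nu_{n+k}\phi)(i+k)$, comparison of total masses shows that $\tilde\gamma\approx\gamma_n$. Summing over $l$ inside the norm, we obtain
$$\frac1N\sum_k\Big\|\nu_{n+k}-\sum_l\gamma_n(l-k)\,\nu_l\Big\|\lesssim\varepsilon.\tag{14}$$

We next remove the average over $k$. Fix $k$, apply $P^v$ to the measure in (14) with index $[k-v]$, and average over $v$. Each $\nu_{n+[k-v]}P^v$ is within $p_n$ of $\nu_{n+k}$. Also,
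$$\frac1N\sum_{v,l}\gamma_n(l-k+v)\,\nu_{l+v}=\sum_l\gamma_n(l-k)\,Q(l,\cdot).$$
It follows that
$$\nu_{n+k}\approx W_{\gamma_n}Q(k,\cdot)\qquad\text{for every }k\in\mathbb Z_N.\tag{15}$$

For (M1), fix $x$ and write
$$P^n(x,\cdot)=\frac1N\sum_{v,k}\int P^v(x,dy)\,\phi(y,k)\,P^{n-v}(y,\cdot).$$
Replacing $P^{n-v}(y,\cdot)$ by $\nu_{n+[k-v]}$ costs at most $e_{n-N}(y,k)+p_{n-N}$. By (A), the law of $(y,k)$ in this average is within $H/N$ of $m$. Since $e_{n-N}\le2$, we get
$$P^n(x,\cdot)\approx\sum_k\Theta(x,k)\,\nu_{n+k}\qquad\text{for every }x\in S.\tag{16}$$
Together with (15), this is (M1). Integrating (16) against $\nu_i$, applying $\Theta$ and using (9) gives (10).

By (3) and monotonicity in $n$,
$$\int\nu_i(dx)\,\|P^n(x,\cdot)-\nu_{n+i}\|^2\lesssim L\ell/n\lesssim\varepsilon^2\qquad(0\le i<2N).$$
Take $i=k$ and $i=k+N$, and use $p_n\lesssim\varepsilon$ and (15). This gives (M2).

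Applying $\Theta$ to (15) and using (9) gives (M3). Finally, $uQ=N^{-1}\sum_v\bar\nu P^v$ is within $H/N$ of $\pi$, and $\pi\Theta=u*(\pi\phi)=u$. This is (M4). $\square$

**4. Proof of Theorem 1.1.** If $\varepsilon$ exceeds a fixed absolute constant, take $N=1$ and $Q(0,\cdot)=\pi$, and enlarge $C$. We may therefore assume that $\varepsilon$ is small.

Apply Section 3 with $\ell=\log H$ and $L=\lceil H/\varepsilon\rceil$. Then (2) holds and $N\le4H/\varepsilon$. Let $\mu$ be the law of $\Delta=\Phi_0-\Phi_{-t}$ in $\mathbb Z_N$. Replacing $\gamma$ by $\gamma'$ increases the error in (M1)–(M4) by at most $2\|\gamma-\gamma'\|$. So it suffices to prove that
$$\gamma_{jt}\approx\mu^{*j}\qquad\text{uniformly in }j\ge1.\tag{17}$$
For a random signed measure $\xi$, write $\|\xi\|_2=(\mathbf E\|\xi\|^2)^{1/2}$.

4.1. *Conditional laws of phase increments.* Let $U$ be uniform on $\{0,\dots,N-1\}$ and independent of $\{Z_n\}$. For $n\ge N$, stationarity shows that
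$$\Phi_{n+U}-U-\Phi_0\qquad\text{and}\qquad\Phi_0-\Phi_{-n-U}-U$$
have the same law on $\mathbb Z_N$. Call it $\omega_n$. Let $\omega_n^+(z)$ and $\omega_n^-(z)$ be the respective conditional laws given $Z_0=z$.

LEMMA 4.1. *For $n\ge N$, we have $\|\omega_n-\gamma_n\|\le\eta_n$ and $\|\omega_n^\pm(Z_0)-\omega_n\|_2\le2\eta_n$.*

PROOF. We have $\omega_n^+(x,k)=\delta_{-k}*(P^n\Theta)(x,\cdot)$. By (9), this is within $e_n(x,k)+p_n$ of $\gamma_n$. The first assertion and the bound for $\omega_n^+$ follow.

The reflection of $\omega_n^-(x,k)$ is
$$\frac1N\sum_v\delta_{v-k}*(P_{-n-v}\phi)(x,\cdot).$$
Replacing $P_{-n-v}(x,\cdot)$ by $\nu_{k-n-v}$ costs at most $e_{-n}(x,k)$ and produces $\delta_{-n}*G_{k-n-N+1}$. By (8), this is within $p_{-n}$ of $\delta_{-n}*G_{-n-N+1}$, which does not depend on $(x,k)$. Thus $\omega_n^-(Z_0)$ is within $\eta_n$ of a constant in $\|\cdot\|_2$, and hence within $2\eta_n$ of its mean. $\square$

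Let $\mu+\alpha$ be the conditional law of $\Delta$ given $Z_0$. Then $\mathbf E\alpha=0$ and $\|\alpha\|\le2$.

LEMMA 4.2. *For $n\ge N$,*
$$\omega_{n+t}-\mu*\omega_n=\mathbf E\big[\alpha*(\omega_n^+(Z_0)-\omega_n)\big],\tag{18}$$
$$\|\alpha*\omega_n\|_2\le8\eta_n.\tag{19}$$

PROOF. The past and future are conditionally independent given $Z_0$. Hence $\omega_{n+t}=\mathbf E[(\mu+\alpha)*\omega_n^+(Z_0)]$, which gives (18).

The Markov property at time $-t$ gives
$$\omega_{n+t}^-(Z_0)=\mathbf E\big[\delta_\Delta*\omega_n^-(Z_{-t})\mid Z_0\big].$$
Applying Lemma 4.1 to both sides, we find $\|(\mu+\alpha)*\omega_n-\omega_{n+t}\|_2\le4\eta_n$. Subtracting the mean gives (19). $\square$

4.2. *Control of the accumulated error.* Put
$$d_j=\|\omega_{jt}-\mu^{*j}\|,\qquad a_i=\|\mu^{*i}*\alpha\|_2,\qquad A_J^2=\sum_{0\le i<J}a_i^2,\qquad\eta^2=\sum_{j\ge1}\eta_{jt}^2.$$
By (7), $\eta\lesssim\varepsilon$. Taking the law of $l-k$ in (11) shows that $\mu\approx\gamma_t$, so $d_1\lesssim\varepsilon$. We may assume that $d_1+30\eta\le1/2$.

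Use (18) and Lemma 4.1 in the identity
$$\omega_{(J+1)t}-\mu^{*(J+1)}=\mu^{*J}*(\omega_t-\mu)+\sum_{j=1}^J\mu^{*(J-j)}*\big(\omega_{(j+1)t}-\mu*\omega_{jt}\big).$$
Two applications of the Cauchy–Schwarz inequality give
$$d_{J+1}\le d_1+2\sum_{j=1}^Ja_{J-j}\,\eta_{jt}\le d_1+2\eta A_J.\tag{20}$$

In the other direction, write $\mu^{*2j}=\mu^{*j}*\omega_{jt}+(\mu^{*j}-\omega_{jt})*\mu^{*j}$. By (19),
$$a_{2j+1}\le a_{2j}\le8\eta_{jt}+d_ja_j\qquad(j\ge1).$$
Suppose that $d_1,\dots,d_J\le1/2$. Since $a_0,a_1\le2$, the last inequality gives
$$A_J\le\sqrt8+\sqrt2\,(8\eta+A_J/2).$$
As $8\eta\le1$, it follows that $A_J\le15$. Then (20) gives $d_{J+1}\le d_1+30\eta\le1/2$.

By induction, $d_j\le d_1+30\eta\lesssim\varepsilon$ for all $j$. Since $\omega_{jt}\approx\gamma_{jt}$, this proves (17) and the theorem. $\square$

**5. Proof of Theorem 1.2.** As before, we may assume that $\varepsilon$ is small. Put
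$$\ell=\log t,\qquad s=\lceil H\ell^2/\varepsilon^2\rceil,\qquad L=\lceil H\ell^3/\varepsilon^4\rceil,\qquad T=\varepsilon t.$$
Then $\ell\ge\max(1,\log H)$ and (2) holds, so Section 3 applies. The integer $N$ satisfies the stated bound. Moreover,
$$4H\le s\le N\le t,\qquad s\le T,\qquad s\ell/L\le2\varepsilon^2.$$
It suffices to construct $\mu$ with $\mu(1)\ge1-2/s$ and $\mu^{*n}\approx\gamma_n$ for all $n\ge t$.

5.1. *Increments over short blocks.* Let $\kappa$ be the law of
$$\xi=\sigma(X_s)-\sigma(X_0)-s\pmod N.$$

LEMMA 5.1. *We have $\kappa^{*J}*G_s\approx G_{(J+1)s}$ uniformly in $J\ge0$.*

PROOF. For $n\ge2H$ define
$$\Lambda_n(x)=\delta_{-n-\sigma(x)}*(P^n\Theta)(x,\cdot),\qquad\bar\Lambda_n=\mathbf E\Lambda_n(X_0).$$
By (8),
$$\|\Lambda_n(X_0)-G_n\|_2\le\zeta_n:=\|P^n(X_0,\cdot)-\nu_{n+\sigma(X_0)}\|_2+2Hp_{n-2H}/N.$$
The sequence $\zeta_n$ is nonincreasing. By (4) and (5), its squares have sum $\lesssim H\ell+H^2L\ell/N^2\lesssim H\ell$. Thus
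$$\sum_{j\ge1}\zeta_{js}^2\lesssim H\ell/s\le\varepsilon^2/\ell.$$

The Markov property gives $\bar\Lambda_{n+s}=\mathbf E[\delta_\xi*\Lambda_n(X_s)]$, and hence
$$\bar\Lambda_{n+s}-\kappa*\bar\Lambda_n=\mathbf E\big[(\delta_\xi-\kappa)*(\Lambda_n(X_s)-G_n)\big].$$
Let $b_i=\|\kappa^{*i}*(\delta_\xi-\kappa)\|_2$, and let ${\rm Ent}$ denote Shannon entropy. The expected relative entropy of $\delta_\xi*\kappa^{*i}$ with respect to $\kappa^{*(i+1)}$ equals ${\rm Ent}(\kappa^{*(i+1)})-{\rm Ent}(\kappa^{*i})$. Pinsker's inequality therefore gives $\sum_{i\ge0}b_i^2\le2\log N\le2\ell$. Telescoping as in (20),
$$\|\bar\Lambda_{(J+1)s}-\kappa^{*J}*\bar\Lambda_s\|\le\sum_{j=1}^Jb_{J-j}\,\zeta_{js}\lesssim\varepsilon.$$
Finally, $\|\bar\Lambda_{js}-G_{js}\|\le\zeta_{js}\lesssim\varepsilon$ for $j\ge1$. $\square$

Let $n\ge t$, let $B$ be binomial with parameters $n$ and $1/s$, and put $n'=(B+1)s$. Then $\mathbf E|n'-n|\le2\sqrt{ns}$, so $\mathbf P(n'<n/2)\le4\sqrt{s/t}\lesssim\varepsilon$. By (7) and (8),
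$$\mathbf E\|G_{n'}-G_n\|\lesssim\varepsilon+\frac{\sqrt{ns}}N\sqrt{\frac{L\ell}n}\lesssim\varepsilon.$$
With Lemma 5.1 this gives
$$\delta_n*\mathbf E[\kappa^{*B}]*G_s\approx\gamma_n\qquad(n\ge t).\tag{21}$$

5.2. *Absorbing the remaining factor.* We shall incorporate the factor $G_s$ into the walk by making a second kind of jump at a very low rate.

LEMMA 5.2. *There is a probability measure $\psi\approx G_s$ on $\mathbb Z_N$ such that*
$$\sum_a\psi(a)\,\|\delta_a*\gamma_i-\gamma_i\|^2\lesssim L\ell/i\qquad(i\ge1).\tag{22}$$

PROOF. The measure $G_s$ is the law of $a=[k-s-v]$ when $(v,y,k)$ has law $N^{-1}\nu_{s+v}(dy)\phi(y,k)$. Here $y$ has law $\bar\nu P^s$, which is within $H/N$ of $\pi$. Weight the joint law by the density of $\bar\nu P^s\wedge\pi$ with respect to $\bar\nu P^s$, and normalize. Let $\psi$ be the resulting law of $a$. Then $\psi\approx G_s$.

The new joint law is at most twice the old one, and its $(y,k)$ marginal is at most $2m$. By (3), (6) and the triangle inequality, the mean of $\rho(c_k,c_{s+v})^2$ is $\lesssim L\ell$. Since $a$ differs from $k-s-v$ by $0$, $N$ or $2N$, (5) gives
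$$\sum_a\psi(a)\,\rho(c_a,c_0)^2\lesssim L\ell.$$
By monotonicity in $i$, we have $\|\nu_{i+a}-\nu_i\|^2\le\rho(c_a,c_0)^2/i$. By (9), $\|\delta_a*\gamma_i-\gamma_i\|\le\|\nu_{i+a}-\nu_i\|+p_i$. Now use (7). $\square$

Let $\check\psi$ be the reflection of $\psi$, and put $\chi=\psi*\check\psi$. For independent $a,b$ with law $\psi$,
$$\delta_0-\chi=\tfrac12\,\mathbf E\big[(\delta_a-\delta_b)*(\delta_{-a}-\delta_{-b})\big].$$
Take $i=\lfloor n/2\rfloor$ and $i'=n-i$, where $n\ge t$. Convolve one factor on the right with $\gamma_i$ and the other with $\gamma_{i'}$. By (22) and the Cauchy–Schwarz inequality,
$$\|\gamma_i*\gamma_{i'}*(\delta_0-\chi)\|\lesssim L\ell/n.$$
Telescoping the powers of $\chi$ and using (10), we get
$$\|\gamma_n*\chi^{*r}-\gamma_n\|\lesssim\varepsilon+rL\ell/n\qquad(r\ge0).\tag{23}$$

Now define
$$\mu=\delta_1*\Big[\Big(1-\frac1s\Big)\delta_0+\frac1s\kappa\Big]*\Big[\Big(1-\frac1T\Big)\delta_0+\frac1T\chi\Big].$$
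Then $\mu(1)\ge1-2/s$. Also $\mu^{*n}=\delta_n*\mathbf E[\kappa^{*B}]*\mathbf E[\chi^{*B'}]$, where $B'$ is binomial with parameters $n$ and $1/T$.

For $n\ge t$ we have $\mathbf P(B'=0)\le e^{-1/\varepsilon}\le\varepsilon$. We may thus split off one factor $\chi=\psi*\check\psi$. Using $\psi\approx G_s$ and (21), and then (22), we find
$$\mu^{*n}\approx\gamma_n*\check\psi*\mathbf E\big[\chi^{*(B'-1)^+}\big]\approx\gamma_n*\mathbf E\big[\chi^{*(B'-1)^+}\big].$$
By (23), the distance from the last measure to $\gamma_n$ is $\lesssim\varepsilon+L\ell/T\lesssim\varepsilon$. This proves the theorem. $\square$

**6. Convergence profiles, joint laws and drift conditions.** We state the first corollary for Theorem 1.1. The same proof applies to Theorem 1.2, for observation times which are at least $t$ and at least $t$ apart.

COROLLARY 6.1. *In the setting of Theorem* 1.1, *write $\delta=C\varepsilon$.*

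(i) *For all $j\ge1$,*
$$\Big|\sup_x\|P^{jt}(x,\cdot)-\pi\|-\|\mu^{*j}-u\|\Big|\le2\delta.$$

(ii) *Fix $x\in S$. Let $\{R_j\}$ be the random walk on $\mathbb Z_N$ with step law $\mu$ and initial law $\Theta(x,\cdot)$. Given the walk, let the $Y_j$ be independent with laws $Q(R_j,\cdot)$. For any $0<j_1<\dots<j_r$, the law of $(X_{j_1t},\dots,X_{j_rt})$ under $\mathbf P^x$ is within $r\delta$ of the law of $(Y_{j_1},\dots,Y_{j_r})$.*

PROOF. Let $n=jt$ and $\gamma=\mu^{*j}$. Conditions (M1) and (M4) give $\|P^n(x,\cdot)-\pi\|\le\|\gamma-u\|+2\delta$. Conditions (M2)–(M4) give
$$\|\gamma-u\|\le\delta+\|W_\gamma Q(0,\cdot)-\pi\|\le2\delta+\sup_x\|P^n(x,\cdot)-\pi\|.$$
This proves (i).

For (ii), consider the law obtained by taking the first $i$ observations from the model and continuing with the chain from $Y_{j_i}$. For $i=0$, use the chain from $x$. The laws for $i=0$ and $i=1$ differ by at most $\delta$, by (M1). For $i\ge1$, condition on $R_{j_i}$ and the first $i$ observations. Then (M2) shows that the laws for $i$ and $i+1$ differ by at most $\delta$. $\square$

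On an unbounded state space, (A) often fails because remote starting points take a long time to return. A drift condition allows us to remove these points at a logarithmic cost. The hypotheses below are the minorization and drift conditions of [3], without the aperiodicity condition imposed there.

PROPOSITION 6.1. *Let $P$ be a Markov kernel, not assumed to satisfy* (A). *Suppose that there are a measurable set $F$, a probability measure $\nu$, a measurable function $V:S\to[1,\infty)$ and constants $\beta>0$, $\lambda\in(0,1)$ and $K<\infty$ such that*
$$P(x,\cdot)\ge\beta\nu\ \text{ and }\ PV(x)\le K\quad(x\in F),\qquad PV(x)\le\lambda V(x)\quad(x\notin F).$$
*For $D\ge1$, let $\tilde P(x,\cdot)$ equal $P(x,\cdot)$ if $V(x)\le D$, and $\nu$ otherwise. Then $\tilde P$ has an invariant probability measure and satisfies* (A) *with*
$$H=\Big\lceil4\Big(1+\frac{\log D}{\log\lambda^{-1}}+\frac1\beta\Big(1+\frac{\log K}{\log\lambda^{-1}}\Big)\Big)\Big\rceil.$$
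*From any $x$, the laws of $(X_0,\dots,X_n)$ under $P$ and $\tilde P$ differ by at most $2(V(x)+nK)/D$.*

The proof is in the Appendix. Theorems 1.1 and 1.2 apply to $\tilde P$. Consequently (M1) and Corollary 6.1(ii) hold for $P$ itself, with the additional error $2(V(x)+nK)/D$, where $n$ is the last observation time. In this setting the approximation has a finite horizon, which enters $H$ only through its logarithm.

**7. Relationship to existing results.**

7.1. *Renewal theory and convergence rates.* Meyn and Tweedie [13] and Baxendale [3] convert drift, minorization and strong aperiodicity into explicit geometric bounds. Bednorz [4] sharpened the quantitative Kendall theorem. Hervé and Ledoux [10] characterized the relevant eigenvalues by a scalar equation. For nonreversible processes in $L^2$, Eberle and Lörler [7] express the relaxation time through the singular value gap of the two-point motion. These results estimate how long convergence takes. Theorems 1.1 and 1.2 describe the transition kernel during the period when hitting has occurred but convergence has not. They require no quantitative minorization, and they allow the mixing time to be infinite.

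7.2. *Periodic structure.* The exact prototypes of our theorems are the cyclic decomposition of a periodic chain and the theorem of Halmos and von Neumann [9], which represents an ergodic system with discrete spectrum as a group rotation. Both concern behavior which persists forever. For an aperiodic chain satisfying (A) they give the trivial group, however slowly the chain mixes.

Vadhan and Zhang [18] use rotated Laplacians to locate components which are nearly periodic with a prescribed period. Our conclusion concerns the whole kernel in total variation. It also allows the phase to diffuse or jump substantially between observations.

7.3. *Sources of the method.* The bound of a squared distance between transition probabilities by an entropy increment comes from the entropy theory of random walks. See Kaimanovich and Vershik [12], and for quantitative forms Erschler and Karlsson [8] and Benjamini, Duminil-Copin, Kozma and Yadin [5]. Proposition 2.1 and Lemma 5.1 use this idea. The truncation at $2H$ is what makes the available entropy independent of $S$.

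The overlap argument in Lemma 3.1 is a form of shift-coupling [2]. The conclusion (5) is in the spirit of the almost-periodicity theorem of Croot and Sisask [6], though we do not use that theorem. The telescoping in Sections 4 and 5 follows Lindeberg's replacement method. The coin argument in Section 8.2 is the standard one associated with the zero–two law [16] and with Mineka [14].

**8. Examples.**

8.1. *Perturbed rotations.* Let $M\ge2$, and consider any random walk on $\mathbb Z_M$ whose step is $+1$ with probability at least $1-1/M$. With probability at least $1/4$ it visits every point in its next $M$ steps. So (A) holds with $H=16M$, whatever the law of the exceptional steps. Thus every jump law occurs among the chains covered by our theorems.

For the deterministic rotation, (M1) with $\delta\le1$ gives $\Theta W_\gamma Q(x,x+n)\ge1/2$ for each $x$. The sum of the left side over $x$ is at most $N$, so $N\ge M/2$. For fixed accuracy, the linear dependence of $N$ on $H$ in Theorem 1.1 is therefore necessary.

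8.2. *A rotation with a pending jump: proof of Theorem* 1.3. Let $M=2^r$ and $S=\mathbb Z_M\times\{0,\dots,r-1\}$. From $(z,a)$ the chain moves to $(z+1,a)$ with probability $1-1/M$. Otherwise a *refresh* occurs, and it moves to $(z+1+b2^a,\tilde a)$, where $b$ is a fair bit and $\tilde a$ is independent and uniform. The chain is irreducible and $\pi$ is uniform.

A set of measure at least $1/2$ meets at least half of the circles $\mathbb Z_M\times\{a\}$. A refresh occurs within $M$ steps with probability at least $1/2$. It selects such a circle with probability at least $1/2$, and is followed by $M$ steps without a refresh with probability at least $1/4$. Hence $t_{\rm hit}\le32M$, and (A) holds with $H=128M$.

Let $x=(z,a)$ and $x'=(z,a')$, where $z,a,a'$ are independent and uniform. Drive the chains from $x$ and $x'$ with the same randomness. They coalesce at the first refresh if its bit is zero. Thus, for all values of $z,a,a'$,
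$$\|P^n(x,\cdot)-P^n(x',\cdot)\|\le3/2\qquad(n\ge M).\tag{24}$$

After subtracting $z+n$, their positions at time $n$ are $b2^a+Y$ and $b2^{a'}+Y$ modulo $M$. Here $b$ is the first bit, taken to be zero if there is no refresh, and $Y$ is the sum of the later jumps. The pair $(b,Y)$ is independent of $(a,a')$.

A sum of $i$ powers of two has at most $i$ nonzero binary digits, and the expected number of refreshes is $n/M$. So digit $a$ of $b2^{a'}+Y$ equals one with probability at most $n/(Mr)$, and the same is true of $Y$. For $n\ge M$, digit $a$ of $b2^a+Y$ therefore equals one with probability at least $1/4-n/(Mr)$. It follows that
$$\mathbf E\|P^n(x,\cdot)-P^n(x',\cdot)\|\ge1/4\qquad(M\le n\le Mr/16).\tag{25}$$
The two laws overlap early but do not merge for a long time. We show that an abelian random walk cannot imitate this.

Take $J=2^{14}$, $\delta=2^{-12}$, $r\ge32J$ and $t\le Mr/(32J)$. Suppose that a model as in Theorem 1.3 exists. Let $n=jt$ be the least multiple of $t$ which is at least $M$. Then $Jn\le Mr/16$. Put $\gamma=\mu^{*j}$ and $W=W_\gamma$, and define
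$$f(y)=\min_k\Big\{\|P^n(y,\cdot)-WQ(k,\cdot)\|+\|P^{Jn}(y,\cdot)-W^JQ(k,\cdot)\|\Big\}.$$
Since $0\le f\le4$, (M2) and (M4) give $\pi(f)\le4\delta$. Hence $f(x)+f(x')>1/16$ with probability at most $1/32$.

By (25), the inequality
$$\|P^{Jn}(x,\cdot)-P^{Jn}(x',\cdot)\|\ge1/8\tag{26}$$
holds with probability at least $1/16$. Fix $x,x'$ satisfying both (26) and $f(x)+f(x')\le1/16$, and let $k,k'$ be the corresponding minimizers. By (M3) and (24),
$$\|W(k,\cdot)-W(k',\cdot)\|\le2\delta+1/16+3/2\le7/4.$$

With $g=k-k'$, the measure $\xi=\gamma\wedge(\gamma*\delta_g)$ thus has mass $p\ge1/8$, and
$$\gamma\ge\xi*\tfrac12(\delta_0+\delta_{-g}).$$
So with probability $p$, a step of the walk contains an independent fair choice between $0$ and $-g$. Let $B$ be the number of such steps among the first $J$. Given $B$, translation by $g$ changes the law of their sum by at most
$$2\max_i\binom Bi2^{-B}\le\frac2{\sqrt{B+1}}.$$
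Since $\mathbf E(B+1)^{-1}\le1/(pJ)$, we obtain
$$\|W^J(k,\cdot)-W^J(k',\cdot)\|\le2\sqrt{8/J}<1/16.$$
Apply $Q$ and use $f(x)+f(x')\le1/16$. The result contradicts (26).

Finally, $H\log H\le256Mr$, so the theorem holds with $c=2^{-27}$. $\square$

## APPENDIX

PROOF OF THE EQUIVALENCE OF (A) WITH $t_{\rm hit}<\infty$. Let $f$ be real with $|f|\le1$, and put $h=\sum_{k<n}P^kf$. Then $|h-Ph|\le2$. Optional stopping gives
$$|h(x)-\mathbf E^xh(X_{\tau_A})|\le2t_{\rm hit}\qquad\text{whenever }\pi(A)\ge1/2.$$
Let $a$ be a median of $h$ under $\pi$. Taking $A=\{h\le a\}$ and $A=\{h\ge a\}$ shows that $|h-a|\le2t_{\rm hit}$. Hence $|h-\pi(h)|\le4t_{\rm hit}$, which is (A).

Conversely, (A) implies that $(2H)^{-1}\sum_{k=1}^{2H}P^k(x,A)\ge1/4$ whenever $\pi(A)\ge1/2$. Thus $\mathbf P^x(\tau_A\le2H)\ge1/4$ for all $x$, and $t_{\rm hit}\le8H$. $\square$

PROOF OF PROPOSITION 6.1. Let $E=\{V\le D\}$, and define
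$$\hat P(x,\cdot)=\mathbf 1_E(x)\big(P(x,\cdot)-\beta\mathbf 1_F(x)\nu\big),\qquad\mathcal G=\sum_{n\ge0}\hat P^n.$$
Then $\tilde P=\hat P+(1-\hat P1)\otimes\nu$. The kernel $\hat P$ kills with probability at least $\beta$ on $F$ and with probability one outside $E$. Hence $\mathcal G\mathbf 1_F\le1/\beta$ and $\mathcal G\mathbf 1_{E^c}\le1$.

Write $a=\log\lambda^{-1}$. Jensen's inequality gives
$$a\mathbf 1_E\le\log V-\hat P\log V+(a+\log K)\mathbf 1_F.$$
Applying $\hat P^n$ and summing, we get $a\,\mathcal G\mathbf 1_E\le\log V+(a+\log K)/\beta$. So $\mathcal G1\le H/4$ on $E$, while $\mathcal G1=1$ outside $E$. In particular, $\tilde\pi=\nu\mathcal G/\nu\mathcal G1$ is an invariant probability measure for $\tilde P$.

For $|f|\le1$ and $h=\sum_{k<n}\tilde P^kf$, we have $(I-\hat P)(h-\nu(h))=h-\tilde Ph$. Therefore
$$|h-\nu(h)|=|\mathcal G(h-\tilde Ph)|\le H/2,$$
and so $|h-\tilde\pi(h)|\le H$. This is (A).

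The two chains can be coupled to agree up to time $n$ unless $V(X_i)>D$ for some $i<n$. Since $PV\le V+K$, the process $V(X_i)+K(n-i)$, $0\le i\le n$, is a nonnegative supermartingale. The exceptional event thus has probability at most $(V(x)+nK)/D$. $\square$
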